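\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Ant-Inspired Density Estimation via a Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ants judge how crowded an area is by how often they meet one another. Musco, Su and Lynch modeled this behavior by independent random walks with uniform starting points on a two-dimensional torus with $A$ nodes. They proved that an agent's encounter rate over $t\le A$ rounds concentrates around the population density $d$. Their argument bounds every moment of the number of collisions between two agents.

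We give a short, self-contained proof that needs only a first moment: after any collision, two agents expect $O(\log 2t)$ further collisions. The classical stopping-time argument of Garsia and Neveu turns this fact into a bound on both tails. The conclusion is also sharper. For all $d>0$, $\delta\in(0,1)$ and $t\le A$, with probability at least $1-\delta$ the relative error is at most $2\eta+\eta^2$, where $\eta^2=13\log(2t)\log(2/\delta)/(td)$. This yields the original theorem, apart from extreme parameter ranges in which its literal wording is false, and saves a logarithmic factor in the number of rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

When \emph{Temnothorax} scouts choose a new nest, they commit to a site once enough of them have gathered there, and they detect this quorum through their rate of encounters \cite{pratt}. Musco, Su and Lynch \cite{msl} asked how reliable such a measurement can be. They showed that it is almost as good as independent sampling, even for agents that walk at random and cannot tell each other apart. This paper gives a simpler proof of their result.

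\subsection{Encounter Rates on the Grid}

Suppose that agents walk at density $d$ on a torus with $A$ nodes, and that one of them reports its average number of collisions per round over $t\le A$ rounds. The report has mean $d$. The difficulty is that collisions come in bursts, since two agents that have just met are likely to meet again.

Theorem 1 of \cite{msl} states that, with probability at least $1-\delta$, the relative error is nevertheless at most
\begin{equation}\label{eq:msl1}
\epsilon=c_1\sqrt{\frac{\log(1/\delta)}{td}}\cdot\log(2t).
\end{equation}
It deduces that a prescribed relative error $\epsilon\in(0,1)$ is achieved once
\begin{equation}\label{eq:msl2}
A\ge t\ge \frac{c_2\log(1/\delta)\,\Lambda^2}{d\epsilon^2},
\qquad\text{where }\Lambda=\log\log\frac1\delta+\log\frac1{d\epsilon}.
\end{equation}
Here $c_1,c_2$ are absolute constants. These formulas must be read in the usual range of parameters. The proof of \eqref{eq:msl1} in \cite{msl} assumes $\epsilon\le1$, both formulas need $\delta$ to be not too large, and \eqref{eq:msl2} needs bounded density. Appendix \ref{sec:range} gives counterexamples outside this range.

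The proof in \cite{msl} is the only one we know of. It has three stages.
\begin{enumerate}
\item It bounds the probability of a re-collision. This involves conditioning on the numbers of horizontal and vertical steps, separating the walks that wrap around the torus, and removing the conditioning with a Chernoff bound.
\item It bounds the $k$th central moment of a pairwise collision count for every $k$, by conditioning on whether the pair meets and summing over $k$-tuples of rounds.
\item It converts these moments into a tail bound through Bernstein's condition.
\end{enumerate}

\subsection{Our Contributions}

We dispense with the moment calculation and with Bernstein's condition. Let $N$ count the collisions between two agents, and let $B$ bound the expected number of collisions that remain at any time. Stopping when the count first exceeds $u$ gives
\[
\E[(N-u)_+]\le B\Pr[N>u].
\]
A single integration in $u$ bounds $\E[e^{\lambda N}]$ for both signs of $\lambda$, and Markov's inequality does the rest. The first stage also shrinks. In diagonal coordinates the walk is a pair of independent binomial variables, and $B=O(\log 2t)$ follows from their unimodality, with no conditioning and no cases.

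The result, Theorem \ref{thm:main}, holds for $t\le A$ at every density and every failure probability. In the usual range it gives \eqref{eq:msl1} and \eqref{eq:msl2}, and it allows $\Lambda$ in place of $\Lambda^2$ (Corollary \ref{cor:msl}). A single factor of $\log(1/d\epsilon)$ was announced in the first arXiv version of \cite{msl}. The revised version, which repairs an incorrect independence assumption, states the squared bound.

The tools we use are old; our contribution is to see that they suffice. From \cite{msl} we keep the idea of fixing the observer's path and that of summing re-collision probabilities. The stopping-time inequality and its integration are the argument of the Garsia--Neveu lemma \cite{garsia,neveu}, a relative of Khas'minskii's lemma \cite{khas}; see \cite[Lemma 3.9]{ks} for a modern account. Its familiar consequence $\E[e^{\lambda N}]\le 1/(1-\lambda B)$ is too weak here, so we retain the mean of $N$ in the calculation. The passage to diagonal coordinates is a textbook device for the planar walk. Everything we need is proved below.

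Related asymptotic results are known for Poisson systems of walks on the infinite lattice. Cox and Griffeath \cite{cg} found the large deviation scale $t/\log t$ for the occupation time of a site in two dimensions. Drewitz, G\"artner, Ram\'irez and Sun \cite{dgrs} study the Laplace transform of the collision time of a moving particle by the Feynman--Kac formula. An exponent of the same form as \eqref{eq:total} appears in their Theorem 1.1.

\subsection{Road Map}

Section \ref{sec:model} fixes the model. Section \ref{sec:main} states the accuracy bound and contains its entire proof. Section \ref{sec:ext} records what the proof gives on other regular graphs, and Section \ref{sec:disc} concludes.

\section{Theoretical Model}\label{sec:model}

We work in the model of \cite{msl}. There are $n+1\ge2$ agents on the $\sqrt A\times\sqrt A$ torus, and the \emph{density} is $d=n/A$. Starting nodes are independent and uniform. In every round each agent adds to its position an independent, uniformly chosen element of $\{(\pm1,0),(0,\pm1)\}$. Two agents \emph{collide} in a round if they finish it on the same node.

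We follow one agent, the \emph{observer}. It counts its collisions in rounds $1,\dots,t$, one for each other agent at its node in each round. If the total is $c$, it outputs $\tilde d=c/t$. Logarithms are natural, and $x_+=\max(x,0)$.

\section{Accuracy of Random-Walk-Based Estimation}\label{sec:main}

\subsection{The Accuracy Bound}

We state the results first and prove them in Section \ref{sec:finish}, after three lemmas.

\begin{theorem}[Encounter Rate Accuracy Bound]\label{thm:main}
Let $1\le t\le A$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
|\tilde d-d|\le(2\eta+\eta^2)\,d,\qquad\text{where }\eta=\sqrt{\frac{13\log(2t)\log(2/\delta)}{td}}.
\]
In particular, for any $\epsilon\in(0,1)$, we have $|\tilde d-d|\le\epsilon d$ with probability at least $1-\delta$ whenever
\[
A\ge t\ge 2y\log(4y),\qquad\text{where }y=\frac{117\log(2/\delta)}{d\epsilon^2}.
\]
\end{theorem}

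\begin{corollary}[The Bounds of Musco, Su and Lynch]\label{cor:msl}
There are absolute constants $c_1,c_2$ such that, for $1\le t\le A$, we have $\tilde d\in[(1-\epsilon)d,(1+\epsilon)d]$ with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $0<\delta\le1/2$, and $\epsilon$ is given by \eqref{eq:msl1} and is at most $1$. The last condition can be relaxed to $\log(1/\delta)\le td$.
\item[(b)] $0<\delta\le1/3$, $d\le1$, $\epsilon\in(0,1)$, and $t$ satisfies \eqref{eq:msl2}, either as written or with $\Lambda$ in place of $\Lambda^2$.
\end{enumerate}
\end{corollary}

\subsection{Decomposition of the Collision Count}\label{sec:decomp}

Fix the observer's path. From now on, probabilities and expectations refer to the other $n$ agents. Our bounds do not depend on the path, so they remain true after averaging over it.

Write $c=c_1+\dots+c_n$, where $c_j$ counts the collisions with agent $j$. (The constants $c_1,c_2$ of Corollary \ref{cor:msl} reappear only in its proof.) With the path fixed, the $c_j$ are independent. Agent $j$ is uniformly distributed in every round, so
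\[
\E[c_j]=t/A,\qquad \mu:=\E[c]=td.
\]
Let $\beta(m)$ be the maximum, over nodes $v,v'$, of the probability that an $m$-step walk from $v$ ends at $v'$. Put
\[
B=B(t)=\sum_{m=0}^{t-1}\beta(m).
\]

\subsection{A Re-collision Bound}

\begin{lemma}[Re-collision Bound]\label{lem:beta}
If $t\le A$, then $B\le13\log(2t)$.
\end{lemma}

\begin{proof}
A step of the walk has the law of $(\xi+\zeta-1,\ \xi-\zeta)$ for independent fair bits $\xi,\zeta$. The displacement after $m$ steps is therefore $(U+V-m,\ U-V)$, with $U,V$ independent and $\mathrm{Binomial}(m,1/2)$. Adding and subtracting the coordinates, we see that prescribing the displacement on the torus prescribes both $2U$ and $2V$ modulo $\sqrt A$.

Let $b(k)=\Pr[U=k]$. Its maximum is $b^*=\prod_{i=1}^{\lceil m/2\rceil}\frac{2i-1}{2i}$. Since $(\frac{2i-1}{2i})^2\le\frac{2i-1}{2i+1}$, telescoping gives $b^*\le1/\sqrt{m+1}$.

For integers $a$ and $q\ge1$, the elements of $S=\{k:2k\equiv a \pmod q\}$ are at least $q/2$ apart. Each level set $J_h=\{k:b(k)>h\}$ is an interval, because $b$ is unimodal. Hence
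\begin{equation}\label{eq:oned}
\Pr[U\in S]=\int_0^{b^*}|S\cap J_h|\,dh
\le\int_0^{b^*}\Big(1+\frac{2|J_h|}{q}\Big)\,dh
=b^*+\frac2q\le\frac1{\sqrt{m+1}}+\frac2q.
\end{equation}
For $q=\sqrt A$ and $m<t\le A$, this is at most $3/\sqrt{m+1}$. By the independence of $U$ and $V$, we get $\beta(m)\le9/(m+1)$. Thus $B\le9(1+\log t)\le13\log(2t)$.
\end{proof}

\subsection{A Stopping-Time Bound}

The next lemma takes the place of all the moment estimates.

\begin{lemma}[Collisions With One Agent]\label{lem:one}
For every real $\lambda<1/B$, positive or negative,
\[
\E[e^{\lambda c_j}]-1\le\frac{\lambda\E[c_j]}{1-\lambda B}.
\]
\end{lemma}

\begin{proof}
Fix $u\ge0$. Let $\tau$ be the first round in which the running count of collisions with agent $j$ exceeds $u$. Such a round exists exactly when $c_j>u$, and then $c_j-u$ is at most the number of collisions with $j$ in rounds $\tau,\dots,t$. The event $\tau=r$ is determined by the positions of $j$ up to round $r$. Given those positions, a collision in round $r+m$ has probability at most $\beta(m)$. Summing over $m$ and $r$ gives
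\begin{equation}\label{eq:stop}
\E[(c_j-u)_+]\le B\Pr[c_j>u].
\end{equation}

For $x\ge0$ and any real $\lambda$, Taylor's formula gives
\[
e^{\lambda x}-1=\lambda\int_0^x e^{\lambda u}\,du=\lambda x+\lambda^2\int_0^x e^{\lambda u}(x-u)\,du.
\]
Let $F=\E[e^{\lambda c_j}]-1$, which is finite since $0\le c_j\le t$. Using the second expression, then \eqref{eq:stop}, and then the first expression, we obtain
\[
F-\lambda\E[c_j]=\lambda^2\int_0^\infty e^{\lambda u}\E[(c_j-u)_+]\,du
\le\lambda^2B\int_0^\infty e^{\lambda u}\Pr[c_j>u]\,du=\lambda BF.
\]
As $1-\lambda B>0$, we may solve for $F$.
\end{proof}

\subsection{Concentration of the Encounter Rate}\label{sec:finish}

\begin{lemma}[Collisions With All Agents]\label{lem:all}
For every $z>0$, $\ \Pr\big[\,|\sqrt c-\sqrt\mu|>z\,\big]\le2e^{-z^2/B}$.
\end{lemma}

\begin{proof}
Independence, Lemma \ref{lem:one} and the inequality $1+x\le e^x$ give
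\begin{equation}\label{eq:total}
\E[e^{\lambda c}]\le\exp\Big(\frac{\lambda\mu}{1-\lambda B}\Big)\qquad\text{for all }\lambda<1/B.
\end{equation}
Given $s>0$, choose $\lambda=(1-\sqrt{\mu/s})/B$. By Markov's inequality,
\[
\Pr[\lambda c\ge\lambda s]\le\exp\big(\lambda(\sqrt{\mu s}-s)\big)=\exp\big(-(\sqrt s-\sqrt\mu)^2/B\big).
\]
Taking $\sqrt s=\sqrt\mu+z$ makes $\lambda$ positive and bounds the upper tail. The lower tail is empty unless $z<\sqrt\mu$. In that case, taking $\sqrt s=\sqrt\mu-z$ makes $\lambda$ negative and bounds it too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:all} with $z=\eta\sqrt\mu$. By Lemma \ref{lem:beta}, $2e^{-z^2/B}\le\delta$. Since $c/\mu=\tilde d/d$, with probability at least $1-\delta$ we have $|(\tilde d/d)^{1/2}-1|\le\eta$, and hence $|\tilde d/d-1|\le\eta(2+\eta)$.

If $t\ge2y\log(4y)$, then $\log(2t)=\log(4y)+\log\frac t{2y}\le\frac ty$. So $\eta\le\epsilon/3$, and $2\eta+\eta^2\le\epsilon$.
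\end{proof}

It remains to put the result in the form used in \cite{msl}.

\begin{proof}[Proof of Corollary \ref{cor:msl}]
Write $L=\log(1/\delta)$. In both cases $\log(2/\delta)\le2L$.

(a) Take $c_1=40$ and let $\rho=L/(td)$. If $\epsilon\le1$ then $\rho\le1$, so it is enough to assume the latter. We have $\eta^2\le26\rho\log(2t)$, and so
\[
2\eta+\eta^2\le\big(2\sqrt{26/\log2}+26\big)\sqrt\rho\,\log(2t)\le\epsilon.
\]

(b) Here $L\ge1\ge d$ and $e^\Lambda=L/(d\epsilon)$, so $y\le234L/(d\epsilon^2)\le234e^{2\Lambda}$. Also $\Lambda\ge\log\log3>0$. Therefore $\log(4y)=O(\Lambda)$ and $\Lambda=O(\Lambda^2)$, with absolute constants. For large enough $c_2$, either version of \eqref{eq:msl2} implies $t\ge2y\log(4y)$.
\end{proof}

\section{Extensions to Other Regular Graphs}\label{sec:ext}

The geometry of the torus entered only in Lemma \ref{lem:beta}. Section \ref{sec:decomp} and Lemmas \ref{lem:one} and \ref{lem:all} require only that the walk preserve the uniform distribution, and they place no limit on $t$. Taking $z^2=B\log(2/\delta)$ in Lemma \ref{lem:all} therefore gives the following.

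\begin{theorem}[Accuracy Bound on Regular Graphs]\label{thm:general}
Let the agents perform independent random walks from uniform starting nodes on a regular graph with $A$ nodes. For every $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\tilde d-d|\le(2\eta+\eta^2)\,d,\qquad\text{where }\eta=\sqrt{\frac{B(t)\log(2/\delta)}{td}}.
\]
\end{theorem}

For $\eta\le1$ this error scales as $\sqrt{B(t)}$, whereas the bound in \cite[Section 4.1]{msl} scales as $B(t)$. The difference matters on the ring. There the displacement after $m$ steps is $2U-m$, so \eqref{eq:oned} with $q=A$ gives $B(t)\le2\sqrt t+2t/A\le4\sqrt t$ for $t\le A^2$. Relative error $\epsilon\in(0,1)$ is thus achieved with probability at least $1-\delta$ whenever
\[
A^2\ge t\ge\Big(\frac{36\log(2/\delta)}{d\epsilon^2}\Big)^2.
\]
In \cite[Section 4.2]{msl} the ring needs a separate argument by Chebyshev's inequality, which gives $1/\delta$ in place of $\log(2/\delta)$.

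\section{Discussion and Future Work}\label{sec:disc}

The proof controls repeat collisions through one number, the bound $B$ on how many are still expected at any time. It makes no use of the observer's own randomness, so the observer may follow any route chosen independently of the other agents. It does rely on those agents moving independently of one another, in \eqref{eq:total}. An analogue of \eqref{eq:total} for agents that react to encounters would bring the analysis closer to real colonies.

\appendix

\section{The Range of Parameters}\label{sec:range}

Theorem \ref{thm:main} assumes only $t\le A$. Corollary \ref{cor:msl} has side conditions that are not written in the statement of Theorem 1 of \cite{msl}. The examples below show that none of them can simply be dropped, whatever the constants in \eqref{eq:msl1} and \eqref{eq:msl2}. In each, $A\ge4$ and $t=1$, so $\tilde d$ is $\mathrm{Binomial}(n,1/A)$.

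\begin{enumerate}
\item \emph{Formula \eqref{eq:msl1} can fail for large $\epsilon$.}
Let $n=1$ and $\delta=1/(2A)$. With probability $1/A>\delta$ the relative error is $A-1$. For large $A$ this exceeds the value $O(\sqrt{A\log A})$ given by \eqref{eq:msl1}.

\item \emph{Formula \eqref{eq:msl1} can fail for $\delta$ near $1$.}
Let $n=1$. The relative error is always at least $1$, while \eqref{eq:msl1} tends to $0$ as $\delta\to1$.

\item \emph{Condition \eqref{eq:msl2} is insufficient at $\delta=1/e$.}
Let $d=1$ and let $\epsilon$ increase to $1$. Then $\Lambda\to0$, so \eqref{eq:msl2} eventually admits $t=1$. Success requires $\tilde d=1$, which has probability $(1-1/A)^{A-1}\le1/2<1-\delta$.

\item \emph{Condition \eqref{eq:msl2} is insufficient for unbounded $d$.}
Let $\delta=e^{-2}$ and $\epsilon=2/d$. Then $\Lambda=0$, so \eqref{eq:msl2} admits $t=1$. Success requires $|\tilde d-d|\le2$, and the probability of this tends to $0$ as $n\to\infty$ with $A$ fixed.
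\end{enumerate}

The particular cutoffs for $\delta$ are a matter of convenience. With different constants, the same proof allows any fixed number below $1$ in place of $1/2$ in part (a), and any fixed number below $1/e$ in place of $1/3$ in part (b).

\end{document}
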